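\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newenvironment{assumption}[2]{\par\medskip\noindent\textbf{Assumption #1.} (#2) \itshape}{\par\medskip}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\tlo}{\underline{\tau}}
\newcommand{\thi}{\overline{\tau}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hfill$\square$\par}

\begin{document}
\title{When Are Negative Weights Unavoidable in Two-Way Fixed Effects Regressions? Sharp Conditions for General Treatments}
\author{Claude}
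\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under common trends, a two-way fixed effects (TWFE) coefficient averages treatment effects with weights that may be negative. If common trends hold on an interval of treatment levels, these weights are not unique. This paper derives in closed form the smallest negative weight among all valid representations, allowing continuous treatments, arbitrary treatment paths, and time-varying covariates. That number gives the exact range of the coefficient and a necessary and sufficient condition for it to be a convex average of marginal effects. I also show that some linear estimand is a convex average if and only if, with positive probability, the treatment paths of two comparable units cross. When they do, a shape-constrained version of TWFE is the most precise such estimand under spherical errors. When they do not, the observed outcomes can be matched arbitrarily well by effects that are all positive and by effects that are all negative.
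\end{abstract}

\section{Introduction}

A minimal requirement for a regression coefficient to summarize heterogeneous effects is that it not be negative when every effect is positive. Two-way fixed effects (TWFE) regressions can fail this requirement, and applied researchers now often check for the failure by computing the weights that a regression places on treatment effects. For binary treatments the meaning of this check is well understood. For taxes, prices, and minimum wages, which take many values and change repeatedly, it is less clear, because one coefficient can have many valid sets of weights.

This paper determines which negative weights can be removed and which cannot. The object of study is the population coefficient $\beta_{\FE}$ on a scalar treatment $D_{it}$ in the regression
\begin{equation}
Y_{it}=\alpha_i+\beta D_{it}+W_{it}'\beta^W+C_i'\gamma_t+\mu_t+\varepsilon_{it},\qquad t=1,\ldots,T, \label{eq:twfe}
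\end{equation}
with time-varying covariates $W_{it}$ and time-invariant covariates $C_i$. Theorem 3 of Ishimaru (2021) shows that, under common trends at a baseline treatment level $d^0$ and a linearity condition on the covariates, $\beta_{\FE}$ is a weighted average of treatment effects with possibly negative weights. An appendix to that paper extends common trends to all treatment levels, finds that infinitely many weight functions are then valid, and selects one by a least-squares projection. The selected weights can again be negative. This leaves open whether a nonnegative choice exists and, if it does not, whether another estimand would do better.

I answer both questions. Section \ref{sec:num} contains two results about the treatment design alone. The first constructs the least negative weights that have given unit and period totals. The second shows that a linear comparison can eliminate the fixed effects, respond to the treatment, and have no negative weight only if there are units $i,j$, periods $t,s$, and a level $a$ with
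\begin{equation}
D_{it}\le a\le D_{is}\quad\text{and}\quad D_{jt}\ge a\ge D_{js}, \label{eq:cross}
\end{equation}
where the four treatments are not all equal. Such crossings are also sufficient.

Section \ref{sec:ct} adds common trends in marginal effects on an interval $\A$ of treatment levels. The addition is vacuous when $\A=\{d^0\}$, so the framework contains Ishimaru's theorem, up to regularity conditions. Section \ref{sec:causal} then gives the main result. There is an explicit number $\nu\ge0$, computed from treatments and covariates, that equals the smallest negative weight in any valid representation of $\beta_{\FE}$. If marginal effects lie in $[\tlo,\thi]$, the set of values that $\beta_{\FE}$ can take is exactly
\begin{equation}
\left[\tlo-\nu(\thi-\tlo),\ \thi+\nu(\thi-\tlo)\right]. \label{eq:range}
\end{equation}
The same section bounds the negative weight under horizon-specific assumptions. The sharp bound is $J-1$ for a treatment with $J+1$ equally spaced values, and it is zero for any treatment whose distribution is stable over time. Finally, it characterizes all linear estimands that are convex averages and identifies the most precise one. Section \ref{sec:ill} works through three small designs.

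The paper belongs to the literature on TWFE weights that includes de Chaisemartin and D'Haultf\oe uille (2020) and Goodman-Bacon (2021). Apart from Ishimaru (2021), two studies are closest. Fabre (2025) proves that, with a binary treatment and static effects, common trends in both potential outcomes make TWFE a convex average. Arkhangelsky and Imbens (2022) show, for a binary treatment with common trends in the untreated outcome, that a convex estimand exists exactly when the design contains one of two $2\times2$ patterns, and they choose weights by quadratic programming. These findings correspond to the binary cases of Theorems \ref{thm:fd} and \ref{thm:repair} below. For continuous treatments, Callaway, Goodman-Bacon, and Sant'Anna (2021) and Yu (2026) study adoption from an untreated state. De Chaisemartin et al.\ (2026) use units whose treatment does not change, and de Chaisemartin and Lei (2023), building on Chamberlain (1992), use common trends in effects that are linear in the treatment. The characterizations here need none of these features. Weights on derivatives go back to Yitzhaki (1996), and Blandhol et al.\ (2022) emphasize sign preservation as a criterion.

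\section{Numerical Properties}\label{sec:num}

This section makes no assumption about outcomes. Units are independent and identically distributed and $T$ is fixed. Let $Z_i$ collect the treatment path and all covariates of unit $i$. The treatment has finite fourth moments and the covariates have finite second moments. I write $\Delta_ka_t=a_{t+k}-a_t$, $a^+=\max\{a,0\}$, and $a^-=\max\{-a,0\}$.

Three objects are fixed throughout: a baseline level $d^0$, a closed interval $\A\subseteq\mathbb{R}$ containing $d^0$, and a function $G_i$ of $Z_i$, such as $C_i$. The interval may be a single point or the whole line. Units with the same $G_i$ form a \emph{stratum}. Let $\check D_{it}$ be the point of $\A$ nearest to $D_{it}$.

\subsection{Weights and Their Margins}

A \emph{contrast} is a vector $r=(r_{i1},\ldots,r_{iT})$ of square-integrable functions of $Z_i$. It defines the linear estimand
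\[
\langle r,Y\rangle=\sum_{t=1}^TE[r_{it}Y_{it}],
\]
and $\|\cdot\|$ denotes the associated norm. If $R_{it}$ is the population residual of $D_{it}$ on the other regressors in \eqref{eq:twfe}, then $\beta_{\FE}=\langle r^{\FE},Y\rangle$ with $r^{\FE}=R/\|R\|^2$.

A \emph{weight function} $\phi_{it}(x)$ is an integrable function of $Z_i$ and a treatment level $x$. Its \emph{total weight} is $\int\sum_tE[\phi_{it}(x)]dx$, and its \emph{negative weight} is $\int\sum_tE[\phi_{it}(x)^-]dx$. Each contrast has the raw weight function
\[
\psi_{it}(x)=\left(\ind\{D_{it}\ge x\}-\ind\{d^0\ge x\}\right)r_{it},
\]
whose \emph{unit margin} and \emph{period margins} are
\begin{equation}
u_i(x)=\sum_{t=1}^T\psi_{it}(x),\qquad v_{it}(x)=E[\psi_{it}(x)\mid G_i]. \label{eq:margins}
\end{equation}
Let $U_i^\pm(x)=E[u_i(x)^\pm\mid G_i]$ and $V_i^\pm(x)=\sum_tv_{it}(x)^\pm$. The central quantity of the paper is
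\begin{equation}
\nu(r)=\int_{\A}E\left[\max\{U_i^-(x),V_i^-(x)\}\right]dx+\sum_{t=1}^TE\left[\left\{(D_{it}-\check D_{it})r_{it}\right\}^-\right]. \label{eq:nu}
\end{equation}

Define new weights by $\psi^\dagger_{it}(x)=\psi_{it}(x)$ for $x\notin\A$. For $x\in\A$, suppress the argument, put $\kappa_i=V_i^--U_i^-$, and set
\begin{equation}
\psi^\dagger_{it}=\frac{(u_i^++\kappa_i^+)(v_{it}^++\kappa_i^-/T)}{\max\{U_i^+,V_i^+\}}-\frac{(u_i^-+\kappa_i^+)(v_{it}^-+\kappa_i^-/T)}{\max\{U_i^-,V_i^-\}}, \label{eq:dagger}
\end{equation}
with $0/0=0$.

\begin{theorem}\label{thm:margins}
Among all weight functions that equal $\psi$ outside $\A$ and have the margins \eqref{eq:margins} on $\A$, the smallest negative weight is $\nu(r)$. It is attained by $\psi^\dagger$.
\end{theorem}

The two margins enter through their maximum because one negative entry can account for a negative unit total and a negative period total at once. When both margins are nonnegative, \eqref{eq:dagger} reduces to the product $u_iv_{it}/\sum_sv_{is}$.

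\subsection{Crossing Treatment Paths}

Let $\K$ be the set of contrasts that have $\nu(r)=0$ and that eliminate unit effects and stratum-specific period effects:
\begin{equation}
\sum_{t=1}^Tr_{it}=0,\qquad E[r_{it}\mid G_i]=0\quad\text{for all }t. \label{eq:K1}
\end{equation}
Given \eqref{eq:K1}, the appendix shows that $\nu(r)=0$ is equivalent to the following linear inequalities holding almost surely for all $t$ and $x$:
\begin{gather}
(D_{it}-\check D_{it})r_{it}\ge0, \label{eq:K2}\\
\sum_{s=1}^Tr_{is}\ind\{\check D_{is}\ge x\}\ge0,\qquad E\left[r_{it}\ind\{\check D_{it}\ge x\}\mid G_i\right]\ge0. \label{eq:K3}
\end{gather}
The question is whether $\K$ contains a contrast that responds to the treatment.

Two units \emph{cross} if \eqref{eq:cross} holds for some periods $t,s$ and some $a\in\A$, with the four treatments not all equal. The inequalities are weak, so one of the units may stay at $a$. The design \emph{has crossings} if two units cross with positive probability when a stratum is drawn at random and the two are drawn independently from it.

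\begin{theorem}\label{thm:cross}
There is $r\in\K$ with $\langle r,D\rangle>0$ if and only if the design has crossings.
\end{theorem}

Necessity is the substantive direction. A contrast can combine all periods and a continuum of treatment paths, yet this freedom is of no use unless a comparison of two units over two periods already works. The proof first extracts a finite cycle of comparisons and then shortens it. The shortening step has a precedent in game theory. Strengthening a theorem of Shapley (1964), Boros et al.\ (2008) show that a matrix game has no strict improvement cycle if all its $2\times2$ subgames have saddle points. Lemma \ref{lem:cycle} proves the variant needed here, which allows ties and restricts the level $a$ to $\A$.

\section{Common Trends in Outcomes and Effects}\label{sec:ct}

\subsection{Setup and Baseline Assumptions}

The assumptions of this subsection are those of Ishimaru (2021), together with smoothness and moment conditions. Write $H^k_{it}=(\Delta_kW_{it},C_i)$ and $e^k_{it}=\Delta_kD_{it}-E[\Delta_kD_{it}\mid H^k_{it}]$. A condition at horizon $k$ applies to every $t\le T-k$.

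\begin{assumption}{PO}{Potential Outcomes}
$Y_{it}=Y_{it}(D_{it})$, where $E[Y_{it}(d^0)^2]<\infty$ and $|Y_{it}(d)-Y_{it}(d')|\le M_i|d-d'|$ for all $d,d'\in\mathbb{R}$, with $E[M_i^4]<\infty$.
\end{assumption}

Effects are thus static, and the marginal effect $Y'_{it}(x)$ exists for almost every $x$. Discrete or bounded treatments are covered by interpolating potential outcomes linearly and extending them as constants.

\begin{assumption}{CT--$k$}{Common Trends at the Baseline}
\[E[\Delta_kY_{it}(d^0)\mid\Delta_kD_{it},H^k_{it}]=E[\Delta_kY_{it}(d^0)\mid H^k_{it}].\]
\end{assumption}

\begin{assumption}{V--$k$}{Variation}
$\sum_tE[(e^k_{it})^2]>0$.
\end{assumption}

\begin{assumption}{LH--$k$}{Linearity and Homogeneity}
$E[\Delta_kD_{it}\mid H^k_{it}]=\Delta_kW_{it}'\delta_k+C_i'\delta^C_{k,t}+\delta^I_{k,t}$.
\end{assumption}

Assumption CT means CT--$k$ for all $k$, Assumption V means V--$k$ for some $k$, and Assumption LH means LH--$k$ for all $k$ with a common $\delta_k$. I use one result from Ishimaru (2021, Theorem 1 and the proofs of Theorems 3 and 4). Under V and LH, for any square-integrable outcome,
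\begin{equation}
\beta_{\FE}=\frac{\sum_{k=1}^{T-1}\sum_{t=1}^{T-k}E[e^k_{it}\Delta_kY_{it}]}{\sum_{k=1}^{T-1}\sum_{t=1}^{T-k}E[(e^k_{it})^2]}. \label{eq:pool}
\end{equation}
Under V--$k$ and LH--$k$, the same ratio with $k$ held fixed equals the first-difference (FD) coefficient $\beta_{\FD,k}$. This is the coefficient on $\Delta_kD_{it}$ when $\Delta_kY_{it}$ is regressed on it, on $\Delta_kW_{it}$, and on period indicators interacted with $(1,C_i)$. I denote its contrast by $r^{(k)}$. By iterated expectations, CT--$k$ implies
\begin{equation}
E[e^k_{it}\Delta_kY_{it}(d^0)]=0. \label{eq:base}
\end{equation}

\subsection{Common Trends Away from the Baseline}

Assumption CT leaves treatment effects unrestricted. If trends are common at every level in $\A$, then marginal effects at those levels must also have common trends. I state this requirement separately.

\begin{assumption}{ET}{Common Effect Trends on $\A$}
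For all $k$ and almost every $x\in\A$,
\[E[\Delta_kY'_{it}(x)\mid Z_i]=E[\Delta_kY'_{it}(x)\mid G_i].\]
\end{assumption}

Under ET, mean marginal effects on $\A$ are the sum of an arbitrary function of $(x,Z_i)$ and an arbitrary function of $(x,t,G_i)$. They may be nonlinear, related to the treatment path, and changing over time. The researcher controls the strength of the assumption through $\A$ and $G_i$, and it imposes nothing if $\A=\{d^0\}$ or $G_i=Z_i$.

The next version involves a single horizon and conditions only on the treatments at its two ends.

\begin{assumption}{ET--$k$}{Common Effect Trends at Horizon $k$}
For almost every $x$,
\[E[\Delta_kY'_{it}(x)\mid D_{it},D_{i,t+k},H^k_{it}]=E[\Delta_kY'_{it}(x)\mid H^k_{it}].\]
\end{assumption}

Both CT--$k$ and ET--$k$ follow from the strict exogeneity and sufficiency conditions under which Ishimaru (2021, Theorem B4) derives the projected weights.

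\section{Causal Interpretation}\label{sec:causal}

\subsection{TWFE Interpretation}

Fix the distribution of $Z_i$. A weight function $\phi$ \emph{represents} an estimand $\beta$ if
\[
\beta=\int\sum_{t=1}^TE[\phi_{it}(x)Y'_{it}(x)]\,dx
\]
for all potential outcomes that satisfy the maintained assumptions. The estimand is \emph{convex} if it is represented by nonnegative weights with total weight one.

\begin{theorem}\label{thm:main}
Maintain Assumptions PO, CT, V, LH, and ET. Let $u$, $v$, $\psi^\dagger$, and $\nu$ be computed from $r^{\FE}$.
\begin{enumerate}
\item[(a)] The weights $\psi^\dagger$ represent $\beta_{\FE}$, with total weight one and negative weight $\nu$. No representation has smaller negative weight.
\item[(b)] As potential outcomes vary subject to $\tlo\le Y'_{it}(x)\le\thi$, the values taken by $\beta_{\FE}$ form exactly the interval \eqref{eq:range}.
\item[(c)] The following are equivalent: (i) $\beta_{\FE}$ is convex; (ii) $\beta_{\FE}\ge0$ whenever all marginal effects are nonnegative; (iii) almost surely, for all $t$ and almost every $x\in\A$,
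\[
u_i(x)\ge0,\qquad v_{it}(x)\ge0,\qquad (D_{it}-\check D_{it})R_{it}\ge0.
\]
\end{enumerate}
\end{theorem}

When $\A=\{d^0\}$, integrating over $x$ turns the representation in part (a) into Ishimaru's Theorem 3. It places weight $(D_{it}-d^0)R_{it}/\|R\|^2$ on the slope of $Y_{it}(\cdot)$ between $d^0$ and $D_{it}$. Part (a) shows that none of this negative weight can be removed without a further assumption. As $\A$ expands, $\nu$ weakly falls, and \eqref{eq:nu} measures the gain exactly.

When $\A=\mathbb{R}$ and there are no covariates, the criterion for convexity becomes
\[
\sum_{s=1}^TR_{is}\ind\{D_{is}\ge x\}\ge0\quad\text{and}\quad E\left[R_{it}\ind\{D_{it}\ge x\}\right]\ge0\qquad\text{for all }t,x.
\]
To check it, sort the residuals by treatment within each unit and within each period, and cumulate them from the top. If no cumulative sum is negative, the coefficient is convex however many raw weights are negative. Otherwise part (b) quantifies the risk: effects in $[\tlo,\thi]$ with $\tlo>0$ can produce a negative coefficient if and only if $\thi/\tlo>1+1/\nu$.

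\subsubsection*{Remarks}

Conditioning on treatment levels in ET and ET--$k$ cannot be weakened to conditioning on treatment changes. Let the paths $(0,0)$, $(1,1)$, and $(0,1)$ be equally likely, and let $Y_{it}(d)=\tau_{it}d$ with $(\tau_{i1},\tau_{i2})$ equal to $(1,0)$, $(0,1)$, and $(0,0)$, respectively. Then $E[\Delta_1Y_{i1}(d)\mid\Delta_1D_{i1}]=0$ for every $d$, which is the all-levels assumption in Ishimaru's Theorem B3. The treatment is binary and no effect is negative, but $\beta_{\FE}=-1/2$.

The proof uses the regression only through $\langle r,Y(d^0)\rangle=0$ and $\langle r,D-d^0\rangle=1$. The theorem therefore holds for $\beta_{\FD,k}$ under PO, CT--$k$, V--$k$, LH--$k$, and ET, with $r^{(k)}$ in place of $r^{\FE}$ and $R$.

\subsection{FD Interpretation}

Applying the construction to each pair of periods gives guarantees that need assumptions at one horizon only.

\begin{theorem}\label{thm:fd}
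Maintain Assumptions PO, CT--$k$, V--$k$, LH--$k$, and ET--$k$.
\begin{enumerate}
\item[(a)] If $D_{it}$ and $D_{i,t+k}$ have the same distribution given $H^k_{it}$ for every $t$, then $\beta_{\FD,k}$ is convex.
\item[(b)] If the treatment takes values in a set of $J+1$ equally spaced points, then $\beta_{\FD,k}$ has a representation with total weight one and negative weight at most $J-1$.
\end{enumerate}
The same conclusions hold for $\beta_{\FE}$ under PO, CT, V, LH, and ET--$k$ for all $k$, where the condition in (a) is imposed for all $k$. For every $J\ge1$ and $T\ge2$, there is a design in which the bound $J-1$ cannot be lowered for any of these coefficients.
\end{theorem}

Part (a) allows a continuous treatment with arbitrary serial dependence. It is related to a finding of de Chaisemartin and Lei (2023), in which a constant variance of randomly assigned shocks protects a linear model against time-varying effects. Part (b) gives the conclusion of Fabre (2025) when $J=1$ and shows how that conclusion deteriorates as values are added. The bound does not depend on the length of the panel or on the covariates.

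Ishimaru (2021) stresses that an FD coefficient needs common trends at fewer horizons than TWFE does. When the assumptions hold at all horizons, pooling has an advantage of its own. Let $w_k$ be the share of horizon $k$ in the denominator of \eqref{eq:pool}.

\begin{corollary}\label{cor:pool}
Under Assumptions V and LH, $\nu(r^{\FE})\le\sum_{k:w_k>0}w_k\,\nu(r^{(k)})$. For every $T\ge4$ there is a design without covariates in which, with $\A=\mathbb{R}$, $\nu(r^{\FE})=0$ and $\nu(r^{(k)})>0$ for all $k$.
\end{corollary}

TWFE can therefore be convex even though every FD coefficient that it averages can have the wrong sign.

\subsection{Discussion: When Can TWFE Be Repaired?}

If $\nu>0$, convexity requires a different estimand. To compare all linear estimands, I use a common trends condition that is not tailored to one regression. In this subsection $G_i=(W_{i1},\ldots,W_{iT},C_i)$, and neither CT nor LH is imposed.

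\begin{assumption}{SCT}{Strict Common Trends on $\A$}
For all $k$ and all $d\in\A$,
\[E[\Delta_kY_{it}(d)\mid Z_i]=E[\Delta_kY_{it}(d)\mid G_i].\]
\end{assumption}

The set $\K$ is a closed convex cone. Let $R^*$ be the element of $\K$ nearest to the TWFE residual $R$.

\begin{theorem}\label{thm:repair}
Maintain Assumptions PO and SCT.
\begin{enumerate}
\item[(a)] The estimand $\langle r,Y\rangle$ is convex if and only if $r\in\K$ and $\langle r,D\rangle=1$. A convex linear estimand exists if and only if the design has crossings.
\item[(b)] If the design has crossings, then $R^*\ne0$, and $r^*=R^*/\|R^*\|^2$ is the unique contrast of smallest norm among those with convex estimands. It equals $r^{\FE}$ whenever $\beta_{\FE}$ is convex.
\item[(c)] For any $\tlo\in\mathbb{R}$, all convex linear estimands are at least $\tlo$ if and only if, for every $\epsilon>0$, there are potential outcomes $\widetilde Y_{it}(\cdot)$ that satisfy PO and SCT, have all marginal effects at least $\tlo$, and generate outcomes with $\|\widetilde Y-Y\|\le\epsilon$. If $Z_i$ has finite support, one can take $\epsilon=0$. The same holds with ``at most'' in place of ``at least.''
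\end{enumerate}
\end{theorem}

With homoskedastic and serially uncorrelated errors, the conditional variance of a linear estimator is proportional to the squared norm of its contrast. Part (b) thus identifies the most precise convex estimand, and it changes TWFE only when TWFE is not convex.

Part (c) shows that little is lost by considering linear estimands. A bound on marginal effects that no convex estimand contradicts is compatible with the data, exactly under finite support and up to an arbitrarily small error in general. Without crossings this is true of every bound, in either direction. An example is a treatment that rises strictly in every period for every unit. Learning the sign of the effects then requires more, such as a functional form (Chamberlain, 1992) or a limiting argument based on units whose treatment barely moves (Graham and Powell, 2012).

The sample version of $R^*$ solves a quadratic program. Let $\widehat R^*$ minimize $\sum_{i,t}(D_{it}-r_{it})^2$ over $N\times T$ arrays subject to \eqref{eq:K1}--\eqref{eq:K3}, with stratum averages in place of conditional expectations. Define
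\[
\widehat\beta^*=\frac{\sum_{i,t}\widehat R^*_{it}Y_{it}}{\sum_{i,t}(\widehat R^*_{it})^2}.
\]

\begin{corollary}\label{cor:sample}
Suppose Assumptions PO and SCT hold, $G_i$ takes finitely many values, the design has crossings, and $\mathrm{Var}(Y_{it}\mid Z_i)$ is bounded. Almost surely, $\widehat\beta^*$ is defined for all large $N$. Given $Z_1,\ldots,Z_N$, its mean is a convex average of the effects $E[Y'_{it}(x)\mid Z_i]$, and its variance is $O(1/N)$.

If $\A=\mathbb{R}$ and there are no covariates, $\widehat R^*$ is the residual from
\begin{equation}
\min_{a_i(\cdot),\,b_t(\cdot)\ \text{nonincreasing}}\ \sum_{i=1}^N\sum_{t=1}^T\left\{D_{it}-a_i(D_{it})-b_t(D_{it})\right\}^2. \label{eq:iso}
\end{equation}
\end{corollary}

TWFE is the case of \eqref{eq:iso} in which $a_i$ and $b_t$ are constants. The repair consists of letting the fixed effects in the treatment equation be nonincreasing functions of the treatment.

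\section{Numerical Illustration}\label{sec:ill}

Table \ref{tab:ex} reports exact calculations for three two-period designs. It compares the negative weight in the two representations of Ishimaru (2021) with the minimum $\nu$. Without covariates, the projected weights of that paper are $\{u_i(x)-E[u_i(x)]\}/T+v_{it}(x)$.

\begin{table}[ht]
\centering
\caption{Negative Weight in Three Representations of the TWFE Coefficient}\label{tab:ex}
\medskip
\begin{tabular}{llcccc}
\hline
Design & Treatment paths & Raw & Projected & Minimum $\nu$ & Crossings\\
\hline
I & $(0,1),\ (1,2),\ (2,0)$ & $1/6$ & $1/18$ & $0$ & Yes\\
II & $(2,1),\ (1,2),\ (0,6)$ & $5/26$ & $23/78$ & $1/26$ & Yes\\
III & $(0,1),\ (1,3),\ (2,5)$ & $3/2$ & $5/3$ & $1$ & No\\
\hline
\end{tabular}

\smallskip
{\footnotesize Note: The three paths are equally likely, $d^0=0$, $\A=\mathbb{R}$, and there are no covariates.}
\end{table}

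In Design I, both earlier representations contain negative weights. The treatment has the same distribution in the two periods, however, so TWFE is convex.

In Design II, the projection increases the negative weight. The only negative margin is the unit margin of the path $(1,2)$, and a sign reversal requires the largest effect to exceed 27 times the smallest. The repaired estimand is the difference-in-differences between the paths $(0,6)$ and $(2,1)$, divided by 7. Its variance under spherical errors is $52/49$ times that of TWFE.

In Design III, every treatment rises. The potential outcomes
\[
F_{it}(d)=\frac{d-D_{i1}}{D_{i2}-D_{i1}}-\ind\{t=2\}
\]
have common trends at every level and positive slopes, and they vanish at the observed treatments. Adding a large positive or negative multiple of $F$ to the true potential outcomes leaves the data unchanged, as in Theorem \ref{thm:repair}(c).

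The results also bear on the minimum wage application in Ishimaru (2021, Appendix E.2), where 24 states receive negative total weight. A state's total is proportional to $\int u_i(x)dx$, so $\nu>0$ in that design. No other choice of weights makes that coefficient convex under ET, even with $\A=\mathbb{R}$.

\section{Conclusion}

Under common trends in effects, the negative weight of a TWFE coefficient that cannot be removed is determined by its unit and period margins. These margins give the exact range of the coefficient and decide whether it is convex. Whether any linear estimand is convex is decided by a simpler feature of the design, the presence of crossing treatment paths.

Two limitations remain. The exact formula for $\nu$ conditions effect trends on the whole treatment path. Under the horizon-specific assumption, I obtain sufficient conditions and a sharp worst-case bound, but no exact formula for a given design. In addition, all results assume static effects.

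\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Arkhangelsky, D., and G. W. Imbens (2022): ``Doubly Robust Identification for Causal Panel Data Models,'' \emph{Econometrics Journal}, 25. arXiv:1909.09412.

Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky (2022): ``When Is TSLS Actually LATE?'' NBER Working Paper 29709.

Boros, E., V. Gurvich, K. Makino, K. Elbassioni, and V. Oudalov (2008): ``Criteria of Solvability of Bimatrix Games Based on Excluding Certain $2\times2$ Subgames,'' DIMACS Technical Report 2008-11.

Callaway, B., A. Goodman-Bacon, and P. H. C. Sant'Anna (2021): ``Difference-in-Differences with a Continuous Treatment,'' arXiv:2107.02637.

Chamberlain, G. (1992): ``Efficiency Bounds for Semiparametric Regression,'' \emph{Econometrica}, 60, 567--596.

de Chaisemartin, C., and X. D'Haultf\oe uille (2020): ``Two-Way Fixed Effects Estimators with Heterogeneous Treatment Effects,'' \emph{American Economic Review}, 110, 2964--2996.

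de Chaisemartin, C., and X. D'Haultf\oe uille (2023): ``Two-Way Fixed Effects and Differences-in-Differences with Heterogeneous Treatment Effects: A Survey,'' \emph{Econometrics Journal}, 26. arXiv:2112.04565.

de Chaisemartin, C., X. D'Haultf\oe uille, F. Pasquier, D. Sow, and G. Vazquez-Bare (2026): ``Difference-in-Differences for Continuous Treatments and Instruments with Stayers,'' arXiv:2201.06898.

de Chaisemartin, C., and Z. Lei (2023): ``More Robust Estimators for Panel Bartik Designs, with an Application to the Effect of Chinese Imports on US Employment,'' arXiv:2103.06437.

Fabre, A. (2025): ``Robustness of Two-Way Fixed Effects Estimators to Heterogeneous Treatment Effects,'' TSE Working Paper 22-1362, first issued in 2022.

Goodman-Bacon, A. (2021): ``Difference-in-Differences with Variation in Treatment Timing,'' \emph{Journal of Econometrics}, 225, 254--277.

Graham, B. S., and J. L. Powell (2012): ``Identification and Estimation of Average Partial Effects in `Irregular' Correlated Random Coefficient Panel Data Models,'' \emph{Econometrica}, 80, 2105--2152.

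Ishimaru, S. (2021): ``What Do We Get from Two-Way Fixed Effects Regressions? Implications from Numerical Equivalence,'' arXiv:2103.12374. Result numbers refer to the revised version.

Shapley, L. S. (1964): ``Some Topics in Two-Person Games,'' in \emph{Advances in Game Theory}, Princeton University Press.

Yitzhaki, S. (1996): ``On Using Linear Regressions in Welfare Economics,'' \emph{Journal of Business \& Economic Statistics}, 14, 478--486.

Yu, F. (2026): ``Two Margins in Difference-in-Differences with a Continuous Treatment,'' arXiv:2609.09488.
\par\endgroup

\appendix
\section{Proofs of Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Conditional expectations are computed from regular conditional distributions, so they are jointly measurable in $x$. Theorems \ref{thm:margins} and \ref{thm:cross} and Lemma \ref{lem:rep} use only that the treatments and $G_i$ are functions of the random vector $Z_i$. They can therefore be applied with other choices of $Z_i$ and $T$.

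For real numbers $l$ and $h$, write $l\preceq h$ if $l\le a\le h$ for some $a\in\A$. With $\check l$ and $\check h$ denoting the nearest points of $\A$,
\begin{equation}
l\preceq h\quad\Longleftrightarrow\quad l\le\check l\le\check h\le h. \label{eq:prec}
\end{equation}

\pf{Theorem \ref{thm:margins}}
For $x>\sup\A$, $\psi_{it}(x)=r_{it}\ind\{D_{it}\ge x\}$. For $x<\inf\A$, $\psi_{it}(x)=-r_{it}\ind\{D_{it}<x\}$. Integrating the negative parts over $x\notin\A$ gives the second term of \eqref{eq:nu}.

Fix $x\in\A$. If $\phi$ has the margins \eqref{eq:margins}, then $\sum_t\phi_{it}^-\ge u_i^-$ and $E[\phi_{it}^-\mid G_i]\ge v_{it}^-$. Hence
\[
\sum_tE[\phi_{it}^-\mid G_i]\ge\max\{U_i^-,V_i^-\}.
\]
Since $E[u_i\mid G_i]=\sum_tv_{it}$, we also have $\kappa_i=V_i^+-U_i^+$. For either sign, therefore,
\[
E[u_i^\pm+\kappa_i^+\mid G_i]=\sum_t(v_{it}^\pm+\kappa_i^-/T)=\max\{U_i^\pm,V_i^\pm\}.
\]
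The corresponding fraction in \eqref{eq:dagger} thus sums over $t$ to $u_i^\pm+\kappa_i^+$ and has conditional mean $v_{it}^\pm+\kappa_i^-/T$. This remains true where the denominator is zero, because both factors then vanish almost surely. Subtracting shows that $\psi^\dagger$ has margins $u_i$ and $v_{it}$. Both fractions are nonnegative, so $(\psi_{it}^\dagger)^-$ is at most the second one, whose conditional means sum to $\max\{U_i^-,V_i^-\}$.\done

\medskip
The proof of Theorem \ref{thm:cross} uses a lemma about finite panels. A \emph{cell} is a unit--period pair, and its \emph{value} is its treatment. A \emph{walk} is a cyclic sequence of cells $c_1,\ldots,c_{2n}$, with repetitions allowed, in which consecutive cells share alternately a unit and a period and are labeled alternately low and high. Its \emph{gain} is the sum of the high values minus the sum of the low values. A walk is a \emph{cycle} if $l\preceq h$ whenever $l$ and $h$ are the values of adjacent low and high cells. The gain of a cycle is half the sum of these $2n$ gaps $h-l$. It is therefore nonnegative, and it is zero only if all values are equal.

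\begin{lemma}\label{lem:cycle}
If a finite set of units contains a cycle with positive gain, then two distinct units in the set cross.
\end{lemma}

\pf{Lemma \ref{lem:cycle}}
Take a cycle with positive gain and the smallest $n$. If $n=1$, its two cells coincide and its gain is zero, which is excluded. If $n=2$, its cells are the corners of a rectangle, and positive gain forces the two units and the two periods to be distinct. The larger low value is $\preceq$ the smaller high value, which is a crossing.

Suppose $n\ge3$, and read indices modulo $2n$. Let $y_p$ be the point of $\A$ nearest to the value of $c_p$, and let $I_p\subseteq\A$ be the closed interval with endpoints $y_p$ and $y_{p+1}$. If $I_p$ and $I_{p+3}$ are disjoint, then $y_{p+3}-y_p$ and $y_{p+4}-y_{p+1}$ have the same strict sign. This cannot hold for every $p$, because $\sum_p(y_{p+3}-y_p)=0$. So there are $p$ and $a\in I_p\cap I_{p+3}$. By \eqref{eq:prec}, among $c_p,c_{p+1},c_{p+3},c_{p+4}$ the low values are at most $a$ and the high values are at least $a$.

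One of the pairs $(c_p,c_{p+1})$ and $(c_{p+3},c_{p+4})$ shares a unit, and the other shares a period. Let $c$ be the cell with that unit and that period, and let $d$ be its value. Then
\[
(c,c_{p+1},c_{p+2},c_{p+3})\quad\text{and}\quad(c,c_{p+4},c_{p+5},\ldots,c_{p+2n})
\]
are walks with $4$ and $2n-2$ cells. The cell $c$ is low in one and high in the other, so their gains add up to the original gain. The walk in which $c$ is low is a cycle if $d\le a$, and the other is a cycle if $d\ge a$.

Choose a walk whose inequality holds. By minimality its gain is zero, so $d$ equals the values of the neighbors of $c$ in it. Since $a$ lies between $d$ and those values, $d=a$. Both walks are then cycles, and both have zero gain by minimality. This contradicts the positive gain of the original cycle.\done

\pf{Theorem \ref{thm:cross}}
I first verify the description of $\K$. The second term of \eqref{eq:nu} is zero exactly when \eqref{eq:K2} holds. Under \eqref{eq:K1}, $u_i(x)=\sum_tr_{it}\ind\{D_{it}\ge x\}$ and $v_{it}(x)=E[r_{it}\ind\{D_{it}\ge x\}\mid G_i]$, and both are left-continuous in $x$. For $x\in\A$ with $x>\inf\A$, they equal the expressions in \eqref{eq:K3}. For all other $x$, $\ind\{\check D_{it}\ge x\}$ is constant and those expressions vanish. The first term of \eqref{eq:nu} is therefore zero exactly when \eqref{eq:K3} holds. By taking limits, \eqref{eq:K3} also holds with $\ind\{\check D>x\}$ in place of $\ind\{\check D\ge x\}$.

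\emph{Sufficiency.} Draw $i$ and $j$ independently from a common stratum. Choose $(t,s)$ such that the indicator $K_{ij}$ of a crossing of the form \eqref{eq:cross} has positive mean. Set $g_i=E[K_{ij}-K_{ji}\mid Z_i]$, $r_{is}=g_i$, and $r_{it}=-g_i$, with $r$ zero in other periods. By exchangeability, for any integrable $f$,
\[
E[g_if(Z_i)\mid G_i]=E\left[K_{ij}\{f(Z_i)-f(Z_j)\}\mid G_i\right].
\]
Taking $f=1$ gives \eqref{eq:K1}. Taking $f=\ind\{\check D_{is}\ge x\}$ and $f=-\ind\{\check D_{it}\ge x\}$ gives the second inequality in \eqref{eq:K3}. Taking $f=D_{is}-D_{it}$ gives $\langle r,D\rangle>0$. Finally, $g_i>0$ requires $D_{it}\preceq D_{is}$, and $g_i<0$ requires $D_{is}\preceq D_{it}$. With \eqref{eq:prec}, this gives \eqref{eq:K2} and the first inequality in \eqref{eq:K3}.

\emph{Necessity.} Let $r\in\K$ and $\langle r,D\rangle>0$. On a set of strata with positive probability, \eqref{eq:K1}--\eqref{eq:K3} hold, conditional second moments are finite, and $\sum_tE[r_{it}D_{it}\mid G_i]>0$. It suffices to show that two independent draws from any such stratum cross with positive probability. Fix one, let $P$ and $E$ refer to its distribution, and drop the subscript $i$. After discarding a null set, the pointwise conditions in \eqref{eq:K1}--\eqref{eq:K3} hold at every value $z$ of $Z$.

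\emph{Step 1: a starting point.} We may assume that there are a period $t_0$ and a level $q\in\A$ with
\begin{equation}
E[r_{t_0}^+\ind\{D_{t_0}<q\}]<E[r_{t_0}^-\ind\{D_{t_0}<q\}]. \label{eq:start}
\end{equation}
Indeed, $\sum_tE[r_tD_t]=\int\sum_tE[r_t\ind\{D_t\ge x\}]dx$, so $E[r_{t_0}\ind\{D_{t_0}\ge x\}]>0$ for some $t_0$ and $x$. If $x\in\A$, take $q=x$ and use $E[r_{t_0}]=0$. If $x<\inf\A$, take $q=\inf\A$, which works because \eqref{eq:K2} gives $r_{t_0}\le0$ on $\{D_{t_0}<q\}$. If $x>\sup\A$, then similarly $E[r_{t_0}\ind\{D_{t_0}>\sup\A\}]>0$. In that case replace $(D,r,\A)$ by $(-D,-r,-\A)$. This preserves \eqref{eq:K1}--\eqref{eq:K3} and crossings, and it yields \eqref{eq:start} at the lower endpoint of the new interval.

\emph{Step 2: a return to period $t_0$.} Let $L^0_{t_0}=\{r_{t_0}<0,\ D_{t_0}<q\}$, and let $L_t^0=\emptyset$ for $t\ne t_0$. For $n\ge1$, define the measurable sets
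\begin{align*}
B_s^n&=\{z:r_s(z)>0,\text{ and for some }t,\ z\in L_t^{n-1}\text{ and }\check D_t(z)\le\check D_s(z)\},\\
L_s^n&=\{z:r_s(z)<0,\ P(B_s^n\cap\{\check D_s\ge\check D_s(z)\})>0\}.
\end{align*}
Put $B_s=\bigcup_{n\ge1}B_s^n$ and $L_s=\bigcup_{n\ge0}L_s^n$. I claim that
\begin{equation}
\sum_tr_t^-\ind_{L_t}\le\sum_sr_s^+\ind_{B_s},\qquad E[r_s^+\ind_{B_s}]\le E[r_s^-\ind_{L_s}]\quad\text{for each }s. \label{eq:flow}
\end{equation}

For the first inequality, fix $z$ belonging to some $L_t$, and let $x$ be the smallest $\check D_t(z)$ over such $t$. By \eqref{eq:K3}, the left side is at most $\sum_tr_t^-\ind\{\check D_t\ge x\}\le\sum_sr_s^+\ind\{\check D_s\ge x\}$. Every $s$ that contributes to the last sum has $z\in B_s$.

For the second inequality, let $\Lambda=\{y:P(B_s\cap\{\check D_s\ge y\})>0\}$. This set is empty, a lower half-line, or $\mathbb{R}$. Its complement is a countable union of half-lines $[y,\infty)$ with $y\notin\Lambda$, so $\check D_s\in\Lambda$ almost surely on $B_s$. Also $\{r_s<0,\ \check D_s\in\Lambda\}\subseteq L_s$ by countable additivity. Conditions \eqref{eq:K1} and \eqref{eq:K3} give $E[r_s\ind\{\check D_s\in\Lambda\}]\le0$. Hence
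\[
E[r_s^+\ind_{B_s}]\le E[r_s^+\ind\{\check D_s\in\Lambda\}]\le E[r_s^-\ind\{\check D_s\in\Lambda\}]\le E[r_s^-\ind_{L_s}].
\]

If $D_{t_0}<q$ almost surely on $B_{t_0}$, then \eqref{eq:start} and $L^0_{t_0}\subseteq L_{t_0}$ make the second inequality in \eqref{eq:flow} strict for $s=t_0$. Its sum over $s$ then contradicts the expectation of the first. Therefore
\begin{equation}
P(B^n_{t_0}\cap\{D_{t_0}\ge q\})>0\quad\text{for some }n. \label{eq:return}
\end{equation}

\emph{Step 3: a cycle among independent draws.} Call $(z_1,\ldots,z_n)$ a chain to $s$ if there are periods $t_1,\ldots,t_n=s$ such that $l_j=D_{t_{j-1}}(z_j)$ and $h_j=D_{t_j}(z_j)$ satisfy
\[
l_1<q,\qquad l_j\preceq h_j\ \ (j\le n),\qquad l_{j+1}\preceq h_j\ \ (j<n).
\]
By \eqref{eq:K2} and \eqref{eq:prec}, a value $l$ with negative contrast and a value $h$ with positive contrast satisfy $l\preceq h$ whenever $\check l\le\check h$.

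For every $z\in B_s^n$, a sequence of $n-1$ independent draws followed by $z$ is a chain to $s$ with positive probability. For $n=1$, this follows from the definition of $B_s^1$. For $n>1$, $z$ lies in some $L_t^{n-1}$ with $D_t(z)\preceq D_s(z)$. The points $z'\in B_t^{n-1}$ with $D_t(z)\preceq D_t(z')$ have positive probability, so the induction hypothesis and Fubini's theorem give the claim.

By \eqref{eq:return} and Fubini's theorem, $n$ independent draws form, with positive probability, a chain to $t_0$ with $h_n\ge q$. Then $l_1<q\le h_n$, so the chain closes into a cycle with positive gain. By Lemma \ref{lem:cycle}, two of the draws cross. There are finitely many pairs, and each is distributed as two independent draws, so two independent draws cross with positive probability.\done

\begin{lemma}\label{lem:rep}
Let $r$ be any contrast.
\begin{enumerate}
\item[(i)] Under PO and ET, $\langle r,Y-Y(d^0)\rangle=\int\sum_tE[\psi^\dagger_{it}(x)Y'_{it}(x)]dx$.
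\item[(ii)] There is a function $m_{it}(x)\in\{0,1\}$ of $(Z_i,x)$ such that $\Delta_km_{it}(x)$ depends only on $(G_i,x)$ for $x\in\A$, and the potential outcomes $F_{it}(d)=\int_{d^0}^dm_{it}(x)dx$ satisfy $\langle r,F(D)\rangle=-\nu(r)$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lem:rep}}
Let $S_i=\sum_t|r_{it}||D_{it}-d^0|=\int\sum_t|\psi_{it}(x)|dx$. By H\"older's inequality, $E[S_i^{4/3}]<\infty$. On $\A$, $|\psi^\dagger_{it}|\le|u_i|+2V_i^-$, so $\int|\psi^\dagger_{it}(x)|dx\le S_i+2E[S_i\mid G_i]$. Since $E[M_i^4]<\infty$, all integrals below converge absolutely.

The fundamental theorem of calculus and Fubini's theorem give
\begin{equation}
\langle r,Y-Y(d^0)\rangle=\int\sum_tE[\psi_{it}(x)Y'_{it}(x)]dx. \label{eq:raw}
\end{equation}
For almost every $x\in\A$, ET implies
\[
E[Y'_{it}(x)\mid Z_i]=E[Y'_{i1}(x)\mid Z_i]+E[Y'_{it}(x)-Y'_{i1}(x)\mid G_i].
\]
By Theorem \ref{thm:margins}, $\psi-\psi^\dagger$ sums to zero over $t$ and has mean zero given $G_i$. It is therefore orthogonal to both terms, which proves (i).

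For (ii), set
\[
m_{it}(x)=\begin{cases}
\ind\{u_i(x)<0\}&\text{if }x\in\A\text{ and }U_i^-(x)\ge V_i^-(x),\\
\ind\{v_{it}(x)<0\}&\text{if }x\in\A\text{ and }U_i^-(x)<V_i^-(x),\\
\ind\{\psi_{it}(x)<0\}&\text{if }x\notin\A.
\end{cases}
\]
Which case applies depends only on $(G_i,x)$. In the first case $m_{it}$ does not vary with $t$, and in the second it is a function of $(G_i,x)$. In both, $\sum_tE[\psi_{it}m_{it}\mid G_i]=-\max\{U_i^-,V_i^-\}$. In the third case $\psi_{it}m_{it}=-\psi_{it}^-$. Substituting into \eqref{eq:raw} gives $-\nu(r)$.\done

\pf{Theorem \ref{thm:main}}
By \eqref{eq:pool} and \eqref{eq:base}, $\langle r^{\FE},Y(d^0)\rangle=0$. Lemma \ref{lem:rep}(i) then shows that $\psi^\dagger$ represents $\beta_{\FE}$. Taking $Y_{it}(d)=d-d^0$ shows that its total weight is one, and Theorem \ref{thm:margins} shows that its negative weight is $\nu$. The outcomes $F$ of Lemma \ref{lem:rep}(ii) satisfy PO and ET, and they satisfy CT because $F_{it}(d^0)=0$. Any representation $\phi$ must therefore obey
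\[
-\nu=\int\sum_tE[\phi_{it}m_{it}]dx\ge-\int\sum_tE[\phi_{it}^-]dx.
\]
This proves (a).

The positive and negative parts of $\psi^\dagger$ have masses $1+\nu$ and $\nu$, so $\beta_{\FE}$ lies in \eqref{eq:range}. For $\theta\in[0,1]$, take $Y_{it}(d^0)=0$ and
\[
Y'_{it}(x)=\tlo+(\thi-\tlo)\left\{(1-\theta)m_{it}(x)+\theta(1-m_{it}(x))\right\}.
\]
These outcomes satisfy all the assumptions and give $\beta_{\FE}=\tlo+(\thi-\tlo)\{-\nu+\theta(1+2\nu)\}$. This proves (b).

In (c), statement (iii) is equivalent to $\nu=0$ by \eqref{eq:nu}. It implies (i) by part (a), and (i) implies (ii). Applying (ii) to $F$ gives $\nu=0$.\done

\pf{Theorem \ref{thm:fd}}
Fix $t$, and write $s=t+k$, $e=e^k_{it}$, and $H=H^k_{it}$. Consider the two-period panel with $Z_i=(D_{it},D_{is},H)$, $G_i=H$, $\A=\mathbb{R}$, and contrast $(-e,e)$. Assumption ET--$k$ is ET for this panel. By \eqref{eq:base}, Lemma \ref{lem:rep}(i), and Theorem \ref{thm:margins}, $E[e\Delta_kY_{it}]$ has a representation with total weight $E[e^2]$ and negative weight $\nu_{k,t}$, the value of \eqref{eq:nu} for this panel. These representations can be added as in \eqref{eq:pool}, and negative weight is subadditive. For both FD and TWFE, it thus suffices to show that $\nu_{k,t}=0$ in (a) and that $\nu_{k,t}\le(J-1)E[e^2]$ in (b).

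(a) Here $e=D_{is}-D_{it}$, so the unit margin $e(\ind\{D_{is}\ge x\}-\ind\{D_{it}\ge x\})$ is nonnegative. The margin of period $s$ is
\[
E[(D_{is}-D_{it})\ind\{D_{is}\ge x\}\mid H]\ge E[(D_{is}-x)^+-(D_{it}-x)^+\mid H]=0.
\]
The margin of period $t$ is handled by exchanging $s$ and $t$.

(b) Let $\eta$ be the spacing of the treatment values. Take $m$ and $F$ from Lemma \ref{lem:rep}(ii), and write $F_{it}=F_{it}(D_{it})$. Let $j$ be a conditionally independent copy of $i$ given $H$, and put $\Box X=X_{is}-X_{it}-X_{js}+X_{jt}$ for any variable $X$. Then
\[
-\nu_{k,t}=\tfrac12E[\Box D\,\Box F],\qquad E[e^2]=\tfrac12E[(\Box D)^2].
\]
By the symmetry between $i$ and $j$, it suffices to show that $\Box F\ge-(J-1)\eta$ whenever $\Box D>0$, since then $\Box D\ge\eta$.

Because $\Box m(x)=0$, we have $\Box F=\int f(x)dx$ with $f(x)=\Box\left(m(x)\ind\{D\ge x\}\right)$. For the same reason, $f$ vanishes almost everywhere outside the $J$ intervals between consecutive treatment values. Let $n_+(x)$ count the cells with treatment at least $x$ among $(i,s)$ and $(j,t)$, and let $n_-(x)$ do so among $(i,t)$ and $(j,s)$.

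First, $f(x)\ge-1$. This is immediate if $n_-\le1$. If $n_-=2$, then $n_+\ge1$ because $\Box D>0$. In that case $\Box m=0$ shows that $f$ is zero or minus the value of $m$ in the one uncounted cell.

Second, $f(x)\ge0$ if $n_+>n_-$. Indeed, either $n_-=0$, or $n_+=2$ and $f$ is the sum of $m$ over the uncounted cells.

Since $\int(n_+-n_-)dx=\Box D>0$, the second case applies on at least one of the $J$ intervals. Hence $\Box F\ge-(J-1)\eta$.

For sharpness I adapt a two-group example of de Chaisemartin and D'Haultf\oe uille (2023). Let the paths $(0,\ldots,0,J)$ and $(0,\ldots,0,J-1)$ be equally likely, with no covariates. Let $Y_{it}(d)$ equal $0$ in the first group and $d-d^0$ in the second. All the assumptions hold, and marginal effects lie in $\{0,1\}$. The variable $Y_{it}+(J-1)D_{it}$ is the sum of a unit effect and a period effect, so TWFE and every FD coefficient equal $-(J-1)$. Every representation therefore has negative weight at least $J-1$.\done

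\pf{Corollary \ref{cor:pool}}
By \eqref{eq:pool}, $r^{\FE}=\sum_kw_kr^{(k)}$, and \eqref{eq:nu} is a convex function of $r$. This gives the inequality.

For the example, let $D_{it}=\zeta_i+c_t\xi_i$, where $\xi_i=\pm1$ with equal probability and $\zeta_i$ is bounded and independent of $\xi_i$. Set $c_1=1$, $c_T=2$, and $c_t=3$ for $2<t<T$, and choose $c_2$ so that $\sum_tc_t=0$. The function
\[
E[\xi_i\ind\{D_{it}\ge x\}]=\tfrac12\left\{P(\zeta_i+c_t\ge x)-P(\zeta_i-c_t\ge x)\right\}
\]
weakly has the sign of $c_t$ and integrates to $c_t$. The TWFE residual is $R_{it}=c_t\xi_i$, so its period margins are nonnegative. Its unit margins are nonnegative because $R_{it}$ is the deviation of $D_{it}$ from the unit's time average.

The contrast $r^{(k)}_{it}$ is a positive multiple of $\rho_t\xi_i$, where $\rho_t=\sum_{s:|s-t|=k}(c_t-c_s)$. If $k\ge2$, then $\rho_1=1-c_{k+1}<0<c_1$. If $k=1$, then $\rho_T=-1<0<c_T$. In each case one period margin has a negative integral, so $\nu(r^{(k)})>0$.\done

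\pf{Theorem \ref{thm:repair}}
SCT implies ET. To see this, note that the difference between the two sides of ET almost surely integrates to zero over every subinterval of $\A$ with rational endpoints. SCT also makes $E[Y_{it}(d^0)\mid Z_i]$ the sum of a unit term and a function of $(t,G_i)$, so \eqref{eq:K1} implies $\langle r,Y(d^0)\rangle=0$. By Lemma \ref{lem:rep}(i) and Theorem \ref{thm:margins}, every $r\in\K$ therefore satisfies
\begin{equation}
\langle r,Y\rangle=\int\sum_tE[\psi^\dagger_{it}Y'_{it}]dx,\qquad\psi^\dagger\ge0,\qquad\int\sum_tE[\psi^\dagger_{it}]dx=\langle r,D\rangle. \label{eq:conv}
\end{equation}

Let $\mathcal{P}$ be the set of outcome vectors $F(D)$ generated by potential outcomes $F_{it}(d)$ that are functions of $(Z_i,d)$, are nondecreasing in $d$, and satisfy PO and SCT. This is a convex cone in the Hilbert space of contrasts. I claim that
\begin{equation}
\K=\{r:\langle r,p\rangle\ge0\text{ for all }p\in\mathcal{P}\}. \label{eq:dual}
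\end{equation}
The inclusion $\subseteq$ follows from \eqref{eq:conv}. For the converse, $\mathcal{P}$ contains the outcomes $\pm\sum_sr_{is}$ and $\pm E[r_{it}\mid G_i]$, which do not depend on $d$. These force \eqref{eq:K1}. The outcomes of Lemma \ref{lem:rep}(ii) satisfy SCT because $\A$ is an interval containing $d^0$. These force $\nu(r)=0$. In particular, $\K$ is a closed convex cone.

(a) If $r\in\K$ and $\langle r,D\rangle=1$, the estimand is convex by \eqref{eq:conv}. Conversely, a convex estimand is nonnegative on $\mathcal{P}$ and equals one when $Y_{it}(d)=d$. Hence $r\in\K$ and $\langle r,D\rangle=1$. The existence statement is Theorem \ref{thm:cross}.

(b) By \eqref{eq:K1}, every $r\in\K$ is orthogonal to $D-R$, which is a unit effect plus a function of $(t,G_i)$. Thus $\|D-r\|^2=\|D-R\|^2+\|R-r\|^2$, and $R^*$ is also the projection of $D$ on $\K$. The first-order conditions for projection on a cone give
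\begin{equation}
\langle R^*,D\rangle=\|R^*\|^2,\qquad\langle r,D\rangle\le\langle r,R^*\rangle\le\|r\|\,\|R^*\|\quad\text{for all }r\in\K. \label{eq:proj}
\end{equation}
If a convex estimand exists, then $R^*\ne0$ and $r^*$ defines a convex estimand. Every such contrast has $\|r\|\ge1/\|R^*\|$, and equality in the Cauchy--Schwarz inequality forces $r=r^*$. If $\beta_{\FE}$ is convex, then $R\in\K$ and $R^*=R$.

(c) If the outcomes $\widetilde Y$ exist, every convex estimand satisfies $\langle r,Y\rangle\ge\tlo-\epsilon\|r\|$ for all $\epsilon>0$.

Conversely, suppose that all convex estimands are at least $\tlo$, and let $y_{it}=E[Y_{it}\mid Z_i]$. Then $\langle r,y-\tlo D\rangle\ge0$ for all $r\in\K$. This follows by rescaling if $\langle r,D\rangle>0$. Otherwise \eqref{eq:conv} gives $\psi^\dagger=0$ and $\langle r,y\rangle=\langle r,D\rangle=0$. By \eqref{eq:dual} and the bipolar theorem, $y-\tlo D$ lies in the closure of $\mathcal{P}$. Choose $F$ as in the definition of $\mathcal{P}$ with $\|F(D)-y+\tlo D\|\le\epsilon$, and set
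\[
\widetilde Y_{it}(d)=\tlo d+F_{it}(d)+Y_{it}-y_{it}.
\]
Since $Y_{it}-y_{it}$ has mean zero given $Z_i$, these outcomes have the required properties.

Now let $Z_i$ have finite support. Form a finite grid from the possible treatment values, $d^0$, and the finite endpoints of $\A$. On this grid, monotonicity and SCT are finitely many homogeneous linear restrictions on $F$. Any solution extends to $\mathbb{R}$ by linear interpolation and constant extrapolation. The extension satisfies SCT because its value at any $d\in\A$ is a fixed linear combination of its values at grid points in $\A$. Thus $\mathcal{P}$ is a linear image of a polyhedral cone and is closed, so $\epsilon=0$ is possible. The statement about upper bounds follows by replacing $Y$ with $-Y$.\done

\pf{Corollary \ref{cor:sample}}
Condition on $Z_1,\ldots,Z_N$ and consider the uniform distribution on the sampled units, with the index $i$ appended to $Z_i$. Under this distribution, the functions $d\mapsto E[Y_{it}(d)\mid Z_i]$ almost surely satisfy PO and SCT. Equations \eqref{eq:conv} and \eqref{eq:proj} then show that the conditional mean of $\widehat\beta^*$ is a convex average of their derivatives whenever $\widehat R^*\ne0$. By independence across units, the conditional variance is at most a constant divided by $\sum_{i,t}(\widehat R^*_{it})^2$.

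Choose $(t,s)$ at which crossings have positive probability, and split the sample into the pairs $(1,2),(3,4),\ldots$. Whenever a pair $(i,j)$ shares a stratum and crosses as in \eqref{eq:cross}, set $r_{is}=r_{jt}=1$ and $r_{it}=r_{js}=-1$. Set all other entries to zero. This array satisfies the sample constraints, and $\sum_{i,t}r_{it}^2\le2N$. As there are finitely many strata, the strong law of large numbers gives $N^{-1}\sum_{i,t}r_{it}D_{it}\to c>0$. By \eqref{eq:proj},
\[
\sum_{i,t}(\widehat R^*_{it})^2\ge\frac{\left(\sum_{i,t}r_{it}D_{it}\right)^2}{2N}=\left(\frac{c^2}{2}+o(1)\right)N
\]
almost surely. This proves the first statement.

Finally, let $\A=\mathbb{R}$ with no covariates. By Farkas' lemma, the polar of the sample cone is generated by the unit and period indicators, with either sign, and by their products with $-\ind\{D_{it}\ge x\}$. It therefore consists of the arrays $a_i(D_{it})+b_t(D_{it})$ with nonincreasing $a_i$ and $b_t$. By Moreau's decomposition, the projection of $D$ on a closed convex cone equals its residual from the projection on the polar cone. This gives \eqref{eq:iso}.\done

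\end{document}
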